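\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\lcc}{\textsc{LambdaCC}\xspace}
\newcommand{\mcc}{\textsc{MotifCC}\xspace}
\newcommand{\lmcc}{\textsc{LambdaMotifCC}\xspace}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tight Bounds for the Hybrid of LambdaCC and MotifCC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MotifCC is correlation clustering on complete $k$-uniform hypergraphs. Gleich, Veldt and Wirth rounded its standard linear programming relaxation within a factor $4(k-1)$ in two settings: weights satisfying probability constraints, and a hybrid with LambdaCC in which positive hyperedges weigh $1-\lambda$ and negative hyperedges weigh $\lambda\ge 1/2$. We study how far this factor can be lowered.

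For every constant $k\ge3$ we give a deterministic $k$-approximation in both settings. For the hybrid, with $\lambda$ part of the input, this is optimal: a factor $k-\eps$ is NP-hard for all $k\ge4$, and for $k=3$ under the Unique Games Conjecture.

We then determine the asymptotic integrality gap of the relaxation. Under probability constraints it is $k/2+\Theta(1)$. For the hybrid with $\lambda/(1-\lambda)=k^{\theta k}$ and $0\le\theta\le1$, it is $(1+\theta^2+o(1))\,k/2$ as $k\to\infty$. For $\lambda\le1/2$ it is $\Theta(k+\log(1/\lambda))$.
\end{abstract}

\section{Introduction}
In \cc~\cite{bbc}, pairs of nodes are marked as similar or dissimilar, and one seeks a partition that contradicts as few marks as possible. \textsc{Motif Correlation Clustering} (\mcc)~\cite{ldpm} places the marks on sets of $k$ nodes instead. Gleich, Veldt and Wirth~\cite{gvw} gave a $4(k-1)$-approximation for \mcc under probability constraints. They extended it to a hybrid of \mcc and \lcc~\cite{vgw} in which negative hyperedges are at least as heavy as positive ones. We call this hybrid \lmcc. They closed by asking whether disagreements in hypergraphs can be approximated within a factor independent of~$k$.

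We show that for \lmcc the answer is no, unless P${}={}$NP, and we identify the optimal factor. We also find out how much can be obtained from their linear program (LP), both under probability constraints and across the range of the weight parameter~$\lambda$. Throughout, $k\ge3$, and running times are polynomial for each constant~$k$.

\paragraph{Our results}
\begin{enumerate}
\item When $\lambda\ge1/2$ is part of the input, \lmcc is NP-hard to approximate within $k-\eps$, for every $k\ge4$ and $\eps>0$. For $k=3$ this holds under the Unique Games Conjecture (Theorem~\ref{thm:hard}).
\item The LP can be rounded deterministically within a factor $k$, for \lmcc with any $\lambda\ge1/2$ and for probability constraints (Theorem~\ref{thm:k}). The best earlier factors we know of are $4(k-1)$~\cite{gvw} and $2k$~\cite{lpm}, respectively.
\item Under probability constraints, the integrality gap lies between $(k+1)/2$ and $k/2+150$ (Theorem~\ref{thm:prob}). So for large $k$, rounding against this LP can improve on $4(k-1)$ by a factor approaching eight, and by no more.
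\item For \lmcc with $\lambda/(1-\lambda)=k^{\theta k}$ and $\theta\in[0,1]$, the gap is $(1+\theta^2+o(1))\,k/2$ as $k\to\infty$ (Theorem~\ref{thm:curve}). This describes the whole passage from $k/2$ to~$k$.
\item For $\lambda\le1/2$, the gap is $\Theta(k+\log(1/\lambda))$ (Theorem~\ref{thm:small}). The losses due to large motifs and to small $\lambda$ add, rather than multiply.
\end{enumerate}
Each upper bound on a gap comes with a rounding algorithm, which is randomized in results 3 and~5.

\section{Background and Previous Results}
Let $V$ be a set of $n$ nodes and let $E_k$ be the family of all $k$-subsets of $V$, called hyperedges. Each $\ee\in E_k$ has nonnegative weights $w^+_\ee$ and $w^-_\ee$. A clustering leaves $\ee$ \emph{uncut} if $\ee$ lies inside one cluster, and then pays $w_\ee^-$. Otherwise $\ee$ is \emph{cut}, and the clustering pays $w_\ee^+$. We write $\OPT$ for the minimum total cost. The standard relaxation~\cite{ldpm,gvw} is
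\begin{equation}\label{eq:lp}
\begin{array}{lll}
\text{minimize} & \sum_{\ee\in E_k} w_\ee^+x_\ee+w_\ee^-(1-x_\ee)\\[2pt]
\text{subject to} & x_{uv}\le x_{uw}+x_{vw},\quad 0\le x_{uv}\le 1 & \text{for all } u,v,w\\[2pt]
& D(\ee)\le x_\ee\le\min\{1,s(\ee)\} & \text{for all }\ee\in E_k,
\end{array}
\end{equation}
where $x_{uu}=0$ and
\[
D(\ee)=\max_{u,v\in\ee}x_{uv},\qquad s(\ee)=\frac1{k-1}\sum_{\{u,v\}\subset\ee}x_{uv}.
\]
We write $\LP$ for its optimum. The \emph{integrality gap} of a class of instances is the supremum of $\OPT/\LP$ over the class, with $n$ unrestricted.

The triangle inequality gives, for every $\ee$ and every $u\in V$,
\begin{equation}\label{eq:star}
D(\ee)\le s(\ee)\le\sum_{v\in\ee}x_{uv}.
\end{equation}
For the first inequality, a farthest pair of $\ee$ is joined within $\ee$ by $k-1$ edge-disjoint paths. For the second, which appears in~\cite{gvw}, route every pair through $u$. In particular, every pseudometric with values in $[0,1]$ extends to a feasible solution. In gap instances we specify only the pseudometric, and take $x_\ee=D(\ee)$ on positive hyperedges and $x_\ee=\min\{1,s(\ee)\}$ on negative ones.

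\subsection{Probability Constraints}
Here $w_\ee^++w_\ee^-=1$ for every $\ee$. Li et al.~\cite{ldpm} rounded LP~\eqref{eq:lp} within a factor $9$ for $k=3$, and Gleich et al.~\cite{gvw} obtained $4(k-1)$ for all $k$. Li, Puleo and Milenkovic~\cite{lpm} later reached $2k$ using a different LP, with $\Theta(n^{2k-1})$ constraints. For arbitrary weights, Fukunaga~\cite{fuk} gave an $O(k\log n)$-approximation. We know of no earlier hardness or integrality gap bound that grows with $k$, either under probability constraints or for the hybrid below.

\subsection{The Hybrid Objective}
In \lmcc, introduced as Extension~2 in~\cite{gvw}, each hyperedge is either positive with weight $1-\lambda$ or negative with weight $\lambda$. We rescale so that
\[
(w_\ee^+,w_\ee^-)\in\{(1,0),(0,R)\},\qquad R=\lambda/(1-\lambda),
\]
and write $\Gamma_k(R)$ for the integrality gap of this class. We call weights \emph{admissible} if
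\[
w_\ee^+\le1\le w_\ee^++w_\ee^-\quad\text{for all }\ee.
\]
This covers both probability constraints and \lmcc with $\lambda\ge1/2$.

For $k=2$ the hybrid is \lcc, which becomes \textsc{Cluster Deletion} as $\lambda\to1$ and then has a $2$-approximation~\cite{vgw}. Three recent papers show, by reductions from \textsc{Vertex Cover}, that this factor is optimal under the Unique Games Conjecture~\cite{adr,akv,cx}. For graphs with small $\lambda$, the results of Jafarov et al.~\cite{jkmm} on asymmetric weights give an $O(\log(1/\lambda))$-approximation; they also prove a matching gap for their model.

\section{The Approximation Threshold for \lmcc}

\subsection{Hardness of Approximation}
Our reduction extends to hypergraphs the device that Cao and Xu~\cite{cx} use for \textsc{Cluster Deletion}: add many nodes that are compatible with everything.

\begin{theorem}\label{thm:hard}
Fix $k\ge4$ and $\eps,\delta>0$. It is NP-hard to approximate \lmcc within $k-\eps$ on instances with $1\le R\le n^\delta$. For $k=3$ the same holds under the Unique Games Conjecture, and a factor $1+\sqrt2-\eps$ is NP-hard unconditionally.
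\end{theorem}

\begin{proof}
Minimum vertex cover in unweighted $k$-uniform hypergraphs is NP-hard to approximate within $k-\eps$ for $k\ge4$, and within $1+\sqrt2-\eps$ for $k=3$~\cite[Theorem~1.6 and Remark~1.8]{km}. Under the Unique Games Conjecture it is NP-hard within $k-\eps$ for every $k$~\cite{kr}. So it suffices to turn an $\alpha$-approximation for \lmcc, with $\alpha$ constant, into an $(\alpha+o(1))$-approximation for vertex cover.

\paragraph{Constructing the instance}
Let $H$ be a $k$-uniform hypergraph on $m$ nodes whose minimum vertex cover has size $\tau\ge1$. Asymptotic notation refers to $m\to\infty$; bounded $m$ is handled by brute force. Add new nodes until there are $N=m^3$ in all. The hyperedges of $H$ are negative, with weight $R=N^k$, and all other $k$-sets are positive. Each node lies in $\Delta=\binom{N-1}{k-1}$ hyperedges.

\paragraph{From covers to clusterings}
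Make each node of a minimum cover a singleton, and put all other nodes in one cluster. Every negative hyperedge is cut, so $\OPT\le\tau\Delta$.

\paragraph{From clusterings to covers}
Take a clustering of cost $c\le\alpha\tau\Delta$. Since $c<R$, it cuts every negative hyperedge. Let $S$ be its largest cluster and let $j=N-|S|$. The nodes of $H$ outside $S$ form a vertex cover of size at most $j$; in particular $j\ge1$.

At most $c+m^k=c+o(\Delta)$ hyperedges are cut. Every node is separated from at least $j$ others, so a random hyperedge is cut with probability at least $j/N$. Hence at least $\frac jN\binom Nk=j\Delta/k$ hyperedges are cut, and $j=O(m)$. Counting the hyperedges with exactly one node outside $S$ now gives
\[
c+o(\Delta)\ \ge\ j\binom{N-j}{k-1}=(1-o(1))\,j\Delta .
\]
Therefore $j\le(1+o(1))\,c/\Delta\le(\alpha+o(1))\tau$.

\paragraph{Making $R$ small compared with $n$}
Add polynomially many further nodes, so that $n\ge R^{1/\delta}$, and make every hyperedge that contains one of them negative. These nodes cost nothing as singletons, and deleting them from a clustering never raises its cost. The argument above is thus unaffected.
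\end{proof}

\subsection{The $k$ Approximation}
We match Theorem~\ref{thm:hard} by thresholding the LP distances and pivoting, in the manner of~\cite{acn,zw,vgw}. Two ingredients give the exact factor. One is a choice among all thresholds up to $1/k$. The other is a counting inequality that holds for $k\ge3$ and fails for $k=2$.

In a graph $G$, call a $k$-set a \emph{clique} if all its pairs are adjacent, and a \emph{non-clique} otherwise. Let $N[u]$ be the closed neighborhood of $u$. Let $a(u)$ count the cliques that meet both $N[u]$ and its complement, and let $b(u)$ count the non-cliques contained in $N[u]$. The next lemma is a form of the inequality that Chase~\cite{chase} (for $k=3$) and Chao and Dong~\cite{cd} used to prove the Gan--Loh--Sudakov conjecture. We include a short proof.

\begin{lemma}\label{lem:pivot}
For $k\ge3$, every graph satisfies $\sum_u a(u)\le\sum_u b(u)$.
\end{lemma}
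\begin{proof}
A clique counted by $a(u)$ does not contain $u$. It therefore suffices to fix a $(k+1)$-set $T$ and compare how often $T\setminus\{u\}$, for $u\in T$, is counted by $a(u)$ and by $b(u)$.

Suppose $a(u)$ counts $T\setminus\{u\}$. Then this set is a clique containing a neighbor $c$ and a non-neighbor $v$ of $u$. The node $c$ is adjacent to all other nodes of $T$, and $T\setminus\{c\}$ contains the non-edge $uv$, so $b(c)$ counts $T\setminus\{c\}$. The only other node whose removal from $T$ can leave a clique is $v$. If it does, then $uv$ is the only non-edge in $T$, and all the remaining $k-1\ge2$ nodes can play the role of~$c$.
\end{proof}

\begin{algorithm}[tb]
\caption{\textsc{Threshold-and-Pivot}}\label{alg:pivot}
\begin{algorithmic}
\State \textbf{Input:} A feasible solution $x$ of LP~\eqref{eq:lp}
\For{each of the $O(n^2)$ distinct graphs $G_r=(V,\{uv:x_{uv}\le r\})$ with $0<r<1/k$}
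\State $W\gets V$
\While{$W\ne\varnothing$}
\State In the induced graph $G_r[W]$, choose a node $u$ with $a(u)\le b(u)$
\State Make its closed neighborhood in $G_r[W]$ a cluster, and remove this cluster from $W$
\EndWhile
\EndFor
\State \textbf{Return} the cheapest clustering found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:k}
For $k\ge3$ and admissible weights, Algorithm~\ref{alg:pivot} returns a clustering of cost at most
\[
k\sum_{\ee}w_\ee^+x_\ee+2\sum_\ee w_\ee^-(1-x_\ee).
\]
Applied to an optimal LP solution, it is a deterministic $k$-approximation.
\end{theorem}
\begin{proof}
Fix $r$. By Lemma~\ref{lem:pivot}, a suitable pivot always exists. Each cut clique of $G_r$ is counted by $a(u)$ in the first round that removes one of its nodes. So there are no more cut cliques than uncut non-cliques, and admissibility gives
\[
\sum_{\ee\text{ cut clique}}w_\ee^+\ \le\sum_{\ee\text{ uncut non-clique}}(w_\ee^++w_\ee^-).
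\]
A non-clique has $x_\ee>r$. An uncut hyperedge lies within distance $r$ of a pivot, so it has $x_\ee\le kr$ by~\eqref{eq:star}. The cost is therefore at most
\[
\sum_{\ee\text{ non-clique}}w_\ee^++2\sum_{\ee\text{ uncut}}w_\ee^-\ \le\ \sum_{x_\ee>r}w_\ee^++2\sum_{x_\ee\le kr}w_\ee^- .
\]
For $r$ uniform in $(0,1/k)$ we have $\Pr[x_\ee>r]\le kx_\ee$ and $\Pr[x_\ee\le kr]=1-x_\ee$. The best threshold does at least as well as a random one.
\end{proof}

\paragraph{Mixed motifs}
With uniformly random pivots, Lemma~\ref{lem:pivot} applies in expectation to all hyperedge sizes from $3$ to $k$ at once. The same proof then gives an expected factor $k$ for any nonnegative combination of admissible objectives of these sizes. It does not give this factor when pairs are included.

\paragraph{The gap as $\lambda\to1$}
Apply the reduction of Theorem~\ref{thm:hard} to the complete hypergraph $H$, with any $R\ge N^k$. Then $\tau=m-k+1$, and the proof shows $\OPT\ge(1-o(1))m\Delta$. For $u\neq v$ let $x_{uv}=p_u+p_v$, where $p_u=1/k$ on the nodes of $H$ and $p_u=0$ elsewhere. Then $s(\ee)=\sum_{u\in\ee}p_u$, so negative hyperedges cost nothing and $\LP\le m\Delta/k$. Together with Theorem~\ref{thm:k}, this gives $\lim_{R\to\infty}\Gamma_k(R)=k$ for every $k\ge3$.

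\section{Integrality Gaps for the \mcc Linear Program}
The instances above use very heavy negative hyperedges. The next two theorems show that, for large $k$, this cannot be avoided.

\begin{theorem}\label{thm:prob}
For every $k\ge3$, the integrality gap of LP~\eqref{eq:lp} under probability constraints is at least $\frac k2+\frac{k-2}{k-1}$ and at most $\min\{k,\frac k2+150\}$.
\end{theorem}

\begin{theorem}\label{thm:curve}
Let $R\ge1$ and $\theta=\min\{1,\frac{\ln R}{k\ln k}\}$. As $k\to\infty$, uniformly in $R$,
\[
\Gamma_k(R)=\frac{1+\theta^2}{2}\,k\ \pm\ O\!\left(\frac{k\ln\ln k}{\ln k}\right).
\]
\end{theorem}

We first construct the gap instances. We then describe a second rounding algorithm, analyze it in four lemmata, and choose its parameters in Section~\ref{sec:proofs}.

\subsection{Two Families of Gap Instances}
In both families every distance between distinct nodes is $a$ or $2a$, so the triangle inequality is automatic. The first generalizes the star instance of Charikar et al.~\cite{cgw}.

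\begin{lemma}\label{lem:sun}
For all $k\ge3$ and $R>0$, we have $\Gamma_k(R)\ge\frac k2+\frac{k-2}{k-1}$.
\end{lemma}
\begin{proof}
Take a center $c$ and $m$ disjoint \emph{petals} of $k-1$ nodes each. A hyperedge is positive if it consists of $c$ and a petal, and negative otherwise. A clustering that leaves $i$ positive hyperedges uncut has them all in one cluster. It costs at least
\[
m-i+R\left(\binom{i(k-1)+1}{k}-i\right)\ \ge\ m-C,
\]
where $C$ depends only on $k$ and $R$.

Let $a=(k-1)/\bigl(\binom k2+k-2\bigr)\le1/2$. Put nodes of different petals at distance $2a$, and all other pairs at distance $a$. A negative hyperedge has at least $k-1$ petal nodes, not all in one petal. It thus has at least $k-2$ pairs at distance $2a$, so $s(\ee)\ge1$. Hence $\LP\le am$, and letting $m\to\infty$ gives $\Gamma_k(R)\ge1/a$.
\end{proof}

The second family has small groups of nodes. A typical hyperedge meets several groups, but meets none twice.

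\begin{lemma}\label{lem:groups}
Let $k\ge4$, $K=\lceil\ln k\rceil$, and let $j$ be an integer with $2\le j\le k$. If $R\ge2^k(2kK^2)^j$, then
\[
\Gamma_k(R)\ge\bigl(1-O(1/K)\bigr)\left(\frac k2+\frac{j(j-1)}{2(k-1)}\right).
\]
\end{lemma}
\begin{proof}
Let $n$ be a large multiple of $kK^2$. Choose $K^3$ disjoint groups of $n/(kK^2)$ nodes each; together they hold $Kn/k$ nodes. A hyperedge is negative if it has at least $j$ nodes in one group, and positive otherwise. The fraction of hyperedges with two or more nodes in one group is at most
\[
\binom k2\frac{K^3}{(kK^2)^2}\le\frac1{2K}.
\]

\paragraph{Bounding the LP above}
Let $a=(k-1)/\bigl(\binom k2+\binom j2\bigr)\le1/2$. Put nodes of the same group at distance $2a$, and all other pairs at distance $a$. Negative hyperedges have $s(\ee)\ge1$, so $\LP\le a\bigl(1+\frac1{2K}\bigr)\binom nk$.

\paragraph{Bounding $\OPT$ below}
Let $S$ be the largest cluster of a clustering. If $|S|\le(1-\frac K{2k})n$, the fraction of uncut hyperedges is at most $(|S|/n)^{k-1}\le e^{-K/3}$. The cost is then at least $\bigl(1-\frac1{2K}-e^{-K/3}\bigr)\binom nk$.

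Otherwise $S$ contains at least half of all nodes, and at least half of some group $P$. Draw $k$ distinct nodes in random order. For large $n$, with probability at least $(2kK^2)^{-j}2^{-k}$, the first $j$ lie in $S\cap P$ and the rest lie in $S$. Such a hyperedge is negative and uncut, so the cost is at least $\binom nk$.

In both cases the cost is at least $(1-O(1/K))\,\LP/a$.
\end{proof}

\subsection{Rounding with a Larger Threshold}
To get below $k$, we need a threshold $r$ larger than $1/k$. A ball of radius $r$ is then no longer a safe cluster: its nodes may be $2r$ apart, and the LP may pay nothing for its negative hyperedges. Algorithm~\ref{alg:tight} instead forms clusters in which every node is within $r$ of almost all the others. It is similar in spirit to the neighborhood-agreement algorithms for graphs~\cite{clmnpt,aw}. The main point of the analysis is that this much stricter requirement costs only a lower-order term when $k$ is large.

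\begin{algorithm}[tb]
\caption{\textsc{Cluster-Tight-Nodes}}\label{alg:tight}
\begin{algorithmic}
\State \textbf{Input:} A feasible solution $x$ of LP~\eqref{eq:lp}, and parameters $r>0$ and $2/k\le\gamma\le1/10$
\State For each $v$, let $B(v)=\{u:x_{uv}\le r\}$ and $B^+(v)=\{u:x_{uv}\le3r\}$
\State Call $v$ \emph{tight} if $|B^+(v)|\le(1+\gamma)|B(v)|$, and \emph{loose} otherwise
\State For tight $u$ and $v$, write $u\sim v$ if $B(u)\cap B(v)\ne\varnothing$
\For{each equivalence class $Q$ of $\sim$}
\State Choose any $u\in Q$ and set $U_Q=B^+(u)$
\State If $|Q|\ge|U_Q|/2$, make $Q$ a cluster
\EndFor
\State Make every remaining node a singleton
\end{algorithmic}
\end{algorithm}

The conditions on $\gamma$ imply $k\ge20$. Call a pair $uv$ \emph{far} if $x_{uv}>r$. As before, a hyperedge is a clique if it has no far pair. A \emph{near-clique} is a non-clique with $s(\ee)\le(k/2+6)r$.

\begin{lemma}\label{lem:classes}
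The relation $\sim$ is an equivalence relation on the tight nodes. Each class $Q$ has diameter at most $2r$ and lies in $U_Q$. If $|Q|\ge|U_Q|/2$, each node of $Q$ is far from at most $4\gamma|Q|$ nodes of $Q$.
\end{lemma}
\begin{proof}
If $u\sim v$, then $x_{uv}\le2r$, so $B(v)\subseteq B^+(u)$ and $B(u)\subseteq B^+(v)$. Hence
\[
|B(v)|\ge\frac{|B^+(v)|}{1+\gamma}\ge\frac{|B(u)|}{1+\gamma}\ge\frac{|B^+(u)|}{(1+\gamma)^2}\ge(1-2\gamma)|B^+(u)|.
\]
If $v\sim u\sim w$, then $B(v)$ and $B(w)$ each fill more than half of $B^+(u)$, so $v\sim w$. The displayed bound also shows that each $v\in Q$ is far from at most $2\gamma|U_Q|$ nodes of $U_Q$.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $M$ be the number of near-cliques. Algorithm~\ref{alg:tight} cuts at most $\eta M$ cliques, where
\[
\eta=\frac{21}{(\gamma k)^2}+\frac1k .
\]
\end{lemma}
\begin{proof}
A clique of tight nodes lies in a single class. So a cut clique either contains a loose node, or lies in a \emph{small} class, meaning one with $|Q|<|U_Q|/2$. Let $L$ and $L'$ be the numbers of cliques of these two kinds.

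\paragraph{Cliques with a loose node}
Let $\mathcal F$ be the family of $(k-2)$-sets that contain a loose node and lie in a clique. Each of the $L$ cliques contains at least $\binom{k-1}2$ members of $\mathcal F$. For $F\in\mathcal F$, fix a loose node $v\in F$, and let $q=|B(v)|\ge k$ and $Z_F=B^+(v)\setminus B(v)$. The set $F$ lies in at most $q^2/2$ cliques. Since $|Z_F|>\gamma q\ge2$, there are at least $\gamma^2q^2/4$ pairs $\{z,z'\}\subseteq Z_F$. So the number of choices of $(F,\{z,z'\})$ is at least $\frac{\gamma^2}2\binom{k-1}2L$.

For each choice, $\ee=F\cup\{z,z'\}$ is a near-clique. Indeed, $vz$ is far, both $z$ and $z'$ are within $4r$ of every node of $F$, and $x_{zz'}\le6r$. Thus
\[
(k-1)s(\ee)\le\left(\tbinom k2+6(k-2)+5\right)r\le(k-1)(k/2+6)r .
\]
Moreover, $\{z,z'\}$ is a vertex cover of the graph of far pairs in $\ee$. It is inclusion-minimal, because $vz$ and $vz'$ are both far. A graph has at most four minimal vertex covers of size two: such a cover contains an end of a fixed edge, and then an end of a fixed edge that this first node misses. So each near-clique arises from at most four choices. Using $k\ge20$,
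\[
L\le\frac{16M}{\gamma^2(k-1)(k-2)}\le\frac{20M}{(\gamma k)^2}.
\]

\paragraph{Cliques in small classes}
Take a clique in a small class $Q$, and replace one of its nodes by some $y\in U_Q\setminus Q$. There are at least $k|Q|$ ways to do so. The resulting hyperedge has exactly one node outside $Q$, so it determines $Q$ and $y$, and arises in at most $|Q|$ ways. Over all small classes we obtain at least $kL'$ distinct hyperedges.

If such a hyperedge is a clique, it contains a loose node, since it does not lie in one class. Otherwise it is a near-clique, because $y$ is within $5r$ of every node of $Q$, which gives $s(\ee)\le(k/2+4)r$. Hence $kL'\le L+M$, and $L+L'\le\frac{21}{20}L+M/k\le\eta M$.
\end{proof}

We next control the number of far pairs in an uncut hyperedge. The LP cost of a cluster can be tiny compared with its number of hyperedges, so we need tail bounds \emph{relative} to the probability of having any far pair.

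\begin{lemma}\label{lem:tail}
Let $H$ be a graph on $q\ge k$ nodes with maximum degree at most $4\gamma q$. Let $X$ be the number of edges inside a uniformly random $k$-set $\ee$.
\begin{enumerate}
\item For every $y>0$,
\[
\Pr[X>y]\le\frac{2\gamma k^2+2k}{y}\,\Pr[X>0].
\]
\item For integers $1\le\ell\le k/2-1$ and $j\ge\ell+1$,
\[
\Pr\left[X\ge j^2/2+k^2/\ell\right]\le k^2\,3^k\,(16\gamma\ell)^{j-\ell-1}\,\Pr[X>0].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $H$ has an edge. The mean $\mu$ of $X$ is at most $2\gamma q^2\cdot k^2/q^2=2\gamma k^2$. Fix an edge $e$. Insert the missing ends of $e$ into $\ee$, and delete equally many random nodes of $\ee\setminus e$. This produces a uniformly random $k$-set containing $e$, and adds at most $2k$ edges. So $\mathbb E[X\mid e\subset\ee]\le\mu+2k$, and therefore $\mathbb E[X^2]\le\mu(\mu+2k)$. Cauchy--Schwarz gives $\mu\le(\mu+2k)\Pr[X>0]$. The first statement follows from Markov's inequality.

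For the second, suppose $X\ge j^2/2+k^2/\ell$. Build a set $W\subseteq\ee$ greedily, starting from the empty set, and let $J$ denote the nodes of $\ee$ with a neighbor in $W$. While some node of $\ee$ has at least $k/\ell$ neighbors in $\ee\setminus J$, add it to $W$. Each step enlarges $J$ by at least $k/\ell$, so $|W|\le\ell$. At the end, fewer than $k^2/\ell$ edges of $\ee$ have an end outside $J$, and so $|J|\ge j$. Extend $W$ to a set $A\subset\ee$ of exactly $\ell+1$ nodes that spans an edge. At least $i=j-\ell-1$ nodes of $\ee\setminus A$ have a neighbor in $A$.

Now list $\ee$ in random order and take a union bound. There are at most $k^23^k$ choices of positions for the edge, for $A$, and for $i$ further nodes. The two chosen positions hold an edge with probability at most $\Pr[X>0]$. Given the nodes in the positions of $A$, at most $4\gamma q(\ell+1)$ of the remaining $q-\ell-1\ge q/2$ nodes have a neighbor in $A$. So all $i$ further nodes do with probability at most $(8\gamma(\ell+1))^i\le(16\gamma\ell)^i$.
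\end{proof}

By Lemma~\ref{lem:classes}, these bounds apply to the graph of far pairs in any cluster of at least $k$ nodes. From now on, $X$ is the number of far pairs in a hyperedge.

\begin{lemma}\label{lem:cost}
Suppose the weights are admissible, with $w_\ee^-\le R$ for all $\ee$. Let $h\ge6$, and suppose that in each cluster of at least $k$ nodes formed by Algorithm~\ref{alg:tight}, a uniformly random hyperedge satisfies
\begin{equation}\label{eq:cond}
\Pr[X>h(k-1)]\le\frac{\Pr[X>0]}{R+1}.
\end{equation}
Then the clustering costs at most
\[
(1+\eta)\sum_{x_\ee>r}w_\ee^+\ +\ (2+\eta)\sum_{x_\ee\le(k/2+h)r}w_\ee^- .
\]
\end{lemma}
\begin{proof}
Call an uncut hyperedge \emph{good} if $X\le h(k-1)$, and \emph{bad} otherwise. Clusters have diameter at most $2r$, so a good hyperedge has
\[
x_\ee\le s(\ee)\le\frac{\binom k2+X}{k-1}\,r\le(k/2+h)r .
\]
By~\eqref{eq:cond}, there are at least $R$ times as many good non-cliques as bad hyperedges. Hence
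\[
\sum_{\ee\text{ bad}}w_\ee^-\le\sum_{\ee\text{ good non-clique}}(w_\ee^++w_\ee^-).
\]
Apart from cut cliques, the cost is thus at most $\sum_{\ee\text{ non-clique}}w_\ee^++2\sum_{\ee\text{ good}}w_\ee^-$. By Lemma~\ref{lem:switch}, cut cliques cost at most $\eta\sum_{\ee\text{ near-clique}}(w_\ee^++w_\ee^-)$. Finally, every non-clique has $x_\ee>r$, and every near-clique also has $x_\ee\le(k/2+h)r$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:prob} and~\ref{thm:curve}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The lower bound is Lemma~\ref{lem:sun} with $R=1$. Theorem~\ref{thm:k} gives the upper bound $k$, which is at most $k/2+150$ when $k\le300$. So let $k>300$.

Draw $t$ uniformly from $(0,1)$, put $\beta=k/2+22$, and run Algorithm~\ref{alg:tight} with
\[
r=\frac t\beta,\qquad \gamma=\frac2k+\frac{1-t}{20}.
\]
A smaller threshold leaves room for more far pairs, which is why $\gamma$ depends on $t$. Let $h=7\gamma k\ge14$. Since $\gamma k\ge2$,
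\[
\frac{2\gamma k^2+2k}{h(k-1)}\le\frac{3k}{7(k-1)}\le\frac12 .
\]
By the first part of Lemma~\ref{lem:tail}, condition~\eqref{eq:cond} holds with $R=1$, and Lemma~\ref{lem:cost} applies.

\paragraph{Negative weights}
For every $t$,
\[
(k/2+h)\,t\le\frac{kt}2+14+\frac{7k(1-t)}{20}\le\frac k2+14=\beta-8 .
\]
So $x_\ee\le(k/2+h)r$ implies $\beta(1-x_\ee)\ge8$. Also $\eta\le21/4+1/k\le6$. The coefficient of $w_\ee^-$ in Lemma~\ref{lem:cost} is therefore at most $\beta(1-x_\ee)$.

\paragraph{Positive weights}
The function $\eta(t)$ is increasing, and
\[
\int_0^1\eta(t)\,dt=\frac1k+21\int_0^1\frac{dt}{(2+k(1-t)/20)^2}\le\frac{211}k .
\]
The expected coefficient of $w_\ee^+$ is thus
\[
\int_0^{\min\{1,\beta x_\ee\}}(1+\eta(t))\,dt\le\beta x_\ee\left(1+\frac{211}k\right).
\]
For $k>300$ we have $(k/2+22)(1+211/k)\le k/2+150$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
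Let $k$ be large and write $\eps_k=\ln\ln k/\ln k$.

\paragraph{Lower bound}
With $K=\lceil\ln k\rceil$, set
\[
j=\min\left\{k,\ \left\lfloor\frac{\ln R-k\ln2}{\ln(2kK^2)}\right\rfloor\right\}\ \ge\ \theta k-O(k\eps_k).
\]
If $j\ge2$, Lemma~\ref{lem:groups} gives $\Gamma_k(R)\ge(1+\theta^2)k/2-O(k\eps_k)$. If $j<2$, then $\theta=O(\eps_k)$, and Lemma~\ref{lem:sun} gives the same bound.

\paragraph{Upper bound}
If $\theta=1$, apply Theorem~\ref{thm:k}. Otherwise $\ln R=\theta k\ln k$. Let $\gamma=(\ln k)/k$ and $\ell=\lceil\ln k\rceil$. Then $\eta=O(1/\ln^2k)$ and $\ln(1/(16\gamma\ell))=\ln k-O(\ln\ln k)$. Set
\begin{align*}
j&=\ell+1+\left\lceil\frac{\ln(2Rk^23^k)}{\ln(1/(16\gamma\ell))}\right\rceil=\theta k+O(k\eps_k),\\
h&=\frac{j^2/2+k^2/\ell}{k-1}=\frac{\theta^2k}2+O(k\eps_k).
\end{align*}
Here $h\ge k/\ell\ge6$. The second part of Lemma~\ref{lem:tail} gives $\Pr[X>h(k-1)]\le\Pr[X>0]/(2R)$ in every cluster, whatever the threshold, so~\eqref{eq:cond} holds.

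Run Algorithm~\ref{alg:tight} with $r=1/\beta$, where $\beta=k/2+h+3$. If $x_\ee>r$, then $\beta x_\ee>1$. If $x_\ee\le(k/2+h)r$, then $\beta(1-x_\ee)\ge3\ge2+\eta$. By Lemma~\ref{lem:cost}, the cost is at most $(1+\eta)\beta\,\LP$, and $(1+\eta)\beta=(1+\theta^2)k/2+O(k\eps_k)$.
\end{proof}

\subsection{Light Negative Hyperedges}
For $\lambda<1/2$ the weights are not admissible, and the guarantee of~\cite{gvw} for the hybrid does not apply. The following theorem, proved in the Appendix, covers this range.

\begin{theorem}\label{thm:small}
For all $k\ge3$ and $0<\lambda\le1/2$, the integrality gap of LP~\eqref{eq:lp} for \lmcc is $\Theta(k+\log(1/\lambda))$, with absolute implied constants. The upper bound is attained in expectation by a randomized rounding algorithm.
\end{theorem}

\section{Discussion}
For \lmcc with $\lambda\ge1/2$ given in the input, the factor $4(k-1)$ can be lowered to $k$. It cannot be lowered further unless P${}={}$NP, where for $k=3$ we assume the Unique Games Conjecture. The standard LP is therefore an optimal relaxation for this problem in the worst case.

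Our hardness proof needs the weight ratio $R$ to grow with $n$. For probability constraints, or for a fixed $\lambda$, our lower bounds concern only LP~\eqref{eq:lp}. They show that a factor independent of $k$ would have to be proved against some other lower bound on $\OPT$; they do not exclude such a factor. We also leave open the exact gap under probability constraints. In particular, we do not know whether the bound of Lemma~\ref{lem:sun} is tight, even for $k=3$, where the gap lies between $2$ and~$3$.

\begin{thebibliography}{99}\small
\bibitem{adr} F.~Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291, 2026.
\bibitem{acn} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM}, 55(5), 2008.
\bibitem{aw} S.~Assadi and C.~Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. In \emph{ITCS}, 2022.
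\bibitem{akv} S.~Azizeddin, E.~Kipouridis, and N.~Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700, 2026.
\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.
\bibitem{ckr} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{cx} Y.~Cao and Y.~Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883, 2026.
\bibitem{cd} T.-W.~Chao and Z.~Dong. A simple proof of the Gan--Loh--Sudakov conjecture. \emph{Electron. J. Combin.}, 29(3), 2022.
\bibitem{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.}, 71(3):360--383, 2005.
\bibitem{chase} Z.~Chase. The maximum number of triangles in a graph of given maximum degree. \emph{Advances in Combinatorics}, 2020.
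\bibitem{clmnpt} V.~Cohen-Addad, S.~Lattanzi, S.~Mitrovi\'c, A.~Norouzi-Fard, N.~Parotsidis, and J.~Tarnawski. Correlation clustering in constant many parallel rounds. In \emph{ICML}, 2021.
\bibitem{es} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle, Math.-Nat.}, 12, 1963.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69(3), 2004.
\bibitem{fuk} T.~Fukunaga. LP-based pivoting algorithm for higher-order correlation clustering. In \emph{COCOON}, 2018.
\bibitem{gvw} D.~F.~Gleich, N.~Veldt, and A.~Wirth. Correlation clustering generalized. In \emph{ISAAC}, 2018. arXiv:1809.09493.
\bibitem{jkmm} J.~Jafarov, S.~Kalhan, K.~Makarychev, and Y.~Makarychev. Correlation clustering with asymmetric classification errors. In \emph{ICML}, 2020. arXiv:2108.05696.
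\bibitem{km} Karthik C.~S. and D.~Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.
\bibitem{kr} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{J. Comput. Syst. Sci.}, 74(3):335--349, 2008.
\bibitem{ldpm} P.~Li, H.~Dau, G.~J.~Puleo, and O.~Milenkovic. Motif clustering and overlapping clustering for social network analysis. In \emph{INFOCOM}, 2017. arXiv:1612.00895.
\bibitem{lpm} P.~Li, G.~J.~Puleo, and O.~Milenkovic. Motif and hypergraph correlation clustering. arXiv:1811.02089, 2018.
\bibitem{vgw} N.~Veldt, D.~F.~Gleich, and A.~Wirth. A correlation clustering framework for community detection. In \emph{WWW}, 2018.
\bibitem{zw} A.~van Zuylen and D.~P.~Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. \emph{Math. Oper. Res.}, 34(3):594--620, 2009.
\end{thebibliography}

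\appendix
\section{The Integrality Gap when $\lambda\le1/2$}
We prove Theorem~\ref{thm:small}. Here $R\le1$ and $\lambda\le R\le2\lambda$, so it suffices to show that $\Gamma_k(R)=\Theta(k+\ln(1/R))$.

\subsection{Upper Bound}
We use the random partition of C\u{a}linescu, Karloff and Rabani~\cite{ckr}, with the ball-ratio analysis of Fakcharoenphol, Rao and Talwar~\cite{frt}. Let $x$ be an optimal LP solution and let $\sigma=1/(8k)$. Draw a uniform radius $\rho\in[2\sigma,3\sigma]$ and a uniform ordering of $V$. Assign each node to the first node in the ordering within distance $\rho$ of it. Nodes with the same assignment form a cluster.

Let $q_v$ and $q'_v$ be the numbers of nodes within distance $\sigma$ and $4\sigma$ of $v$. Put $\Lambda=R^{-1/(k-1)}\ge1$, and call $v$ \emph{expanding} if $q'_v\ge(1+\Lambda)q_v$. By~\eqref{eq:star}, a hyperedge inside a ball of radius $4\sigma$ has $x_\ee\le1/2$.

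\paragraph{Mistakes charged individually}
An uncut negative hyperedge has $x_\ee\le1/2$, so it costs at most twice its LP contribution. A positive hyperedge with $D(\ee)>\sigma$ costs at most $8k$ times its LP contribution. It remains to treat positive hyperedges with $D(\ee)\le\sigma$.

\paragraph{Hyperedges with a non-expanding node}
Let $v\in\ee$ be non-expanding. List all nodes as $u_1,u_2,\dots$ by nondecreasing distance $d_i=\min_{w\in\ee}x_{u_iw}$. If $\ee$ is cut, then the first node $u_i$ in the random ordering with $d_i\le\rho$ satisfies $\rho<d_i+D(\ee)$. For a given $i$ this has probability at most $D(\ee)/(\sigma i)$, since $u_i$ must precede $u_1,\dots,u_{i-1}$. It also requires $\sigma<d_i\le3\sigma$, and hence $q_v<i\le q'_v$. Therefore
\[
\Pr[\ee\text{ is cut}]\le\frac{D(\ee)}\sigma\ln\frac{q'_v}{q_v}\le8k\ln(1+\Lambda)\,x_\ee\le\bigl(8k\ln2+12\ln(1/R)\bigr)x_\ee .
\]

\paragraph{Hyperedges of expanding nodes}
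At most $\frac1k\sum_v\binom{q_v}{k-1}$ hyperedges remain, where $v$ ranges over the expanding nodes. For such a $v$, consider the hyperedges made of $v$ and $k-1$ nodes whose distances from $v$ lie in $(\sigma,4\sigma]$. There are at least $\Lambda q_v$ such nodes, and so at least $\Lambda^{k-1}\binom{q_v}{k-1}=\binom{q_v}{k-1}/R$ such hyperedges. Each has $\sigma<x_\ee\le1/2$, so it contributes at least $R\sigma$ to the LP, whatever its sign. Each arises from at most $k$ choices of $v$. Hence $k\,\LP\ge\sigma\sum_v\binom{q_v}{k-1}$, and the remaining hyperedges cost at most $\LP/\sigma=8k\,\LP$.

In total, the expected cost is $O(k+\ln(1/R))\,\LP$.

\subsection{Lower Bound}
As in the gap instances for graphs~\cite{gvw,jkmm}, we use a scaled shortest-path metric of a bounded-degree graph. Suppose $\ell\ge1$ is an integer with $R\le32^{-\ell}11^{-k}$.

\paragraph{Constructing the instance}
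Choose $i_0$ so that $R\bigl(\binom ik-i\bigr)\ge i$ for all $i>i_0$. Let $H$ be a connected cubic graph of girth greater than $i_0$, which exists by~\cite{es}, and let $m$ be its number of nodes. Enlarge each of its $3m/2$ edges to a positive hyperedge by adding $k-2$ new nodes, private to that edge. All other hyperedges are negative. There are at most $2km$ nodes.

\paragraph{Bounding $\OPT$ below}
The clustering into singletons costs $3m/2$. Compared with it, a cluster containing $i$ positive hyperedges saves $i$, and pays for its negative hyperedges. It has at least $i$ nodes, so if $i>i_0$ there is no net saving. If $i\le i_0$, the corresponding edges of $H$ form a forest, so $i$ is at most the number of nodes of $H$ in the cluster. The total saving is thus at most $m$, and $\OPT\ge m/2$.

\paragraph{Bounding the LP above}
Let $d(u,v)$ be the least number of positive hyperedges on a path from $u$ to $v$, and set $x_{uv}=\min\{1,d(u,v)/\ell\}$. Positive hyperedges contribute $3m/(2\ell)$. A negative hyperedge contributes only if $s(\ee)<1$. In that case $D(\ee)<1$ by~\eqref{eq:star}, so the values $d(u,v)$ over its pairs sum to less than $(k-1)\ell$. Some $v\in\ee$ then has $\sum_{u\in\ee}d(u,v)<2\ell$.

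Fix $v$. At most $2k\cdot2^i$ nodes $u$ have $d(u,v)=i$, so $\sum_{u\ne v}4^{-d(u,v)}\le2k$. The number of $(k-1)$-subsets of $V\setminus\{v\}$ with total distance less than $2\ell$ from $v$ is therefore at most
\[
4^{2\ell}\,\frac{(2k)^{k-1}}{(k-1)!}\le16^\ell(2e)^k .
\]
Negative hyperedges thus contribute at most
\[
R\cdot2km\cdot16^\ell(2e)^k\le Rm\,16^\ell\,11^k\le m2^{-\ell}\le m/\ell .
\]
So $\LP\le5m/(2\ell)$, and $\Gamma_k(R)\ge\ell/5$. Taking the largest permitted $\ell$, if there is one, and combining with Lemma~\ref{lem:sun},
\[
\Gamma_k(R)\ge\max\left\{\frac k2,\ \frac15\left\lfloor\frac{\ln(1/R)-k\ln11}{\ln32}\right\rfloor\right\}=\Omega\bigl(k+\ln(1/R)\bigr).
\]
This completes the proof of Theorem~\ref{thm:small}. \qed

\end{document}
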